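# Identification from Truncated Auction Prices: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Qi (2025) classifies what transaction prices identify in first- and second-price auctions when a reserve price or an entry cost keeps some bidders out. This paper gives a short, self-contained proof of the whole classification. The two environments are treated together, and each positive result is reduced to one equation for a participation threshold. The argument also sharpens the two results that Qi states as finite set identification: one identified set is a single point, and the other has at most two elements.

## 1 Introduction

With independent private values and a known number of bidders, the transaction price identifies the distribution of values (Guerre, Perrigne and Vuong, 2000; Athey and Haile, 2002). A reserve price or an entry cost complicates this conclusion. Low-value bidders stay away, and an auction that attracts nobody leaves no price. Qi (2025) determines what can still be learned, in ten theorems that together form the classification in Table 1.

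I prove all ten theorems, keeping their numbering. A reserve price is treated as the zero-cost case of the entry model. In that common model, knowing the participation threshold for one number of bidders is enough to recover the entry cost and all values above the threshold. Three observations then replace the longest parts of the original proof.

1. **Observed competition (Theorems 3 and 8).** The highest possible value does not depend on the number of bidders. Under a reserve price, this gives one monotone equation for the threshold. Under an entry cost, it gives a quadratic equation for the highest value. Qi uses second derivatives at the lowest price in the first case. In the second, Qi uses a polynomial whose degree grows with the product of the two bidder numbers.

2. **Unobserved competition (Theorems 4 and 9).** A winning bid at the very top reveals nothing about the values of the winner's rivals. The chance that all of them entered therefore gives the threshold directly. No mixing weight has to be recovered first.

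3. **Unsold auctions (Theorem 5).** The threshold corresponds to the largest real zero of the generating function of the number of entrants. This replaces a matrix inversion and gives uniqueness.

**Table 1: The classification**

| Truncation | $N$ | Data | First-price | Second-price | Theorems |
|---|---|---|---|---|---|
| Reserve | Fixed | $T,N$ | Not ID | Point ID | 1 |
| Reserve | Fixed | $T,N,L$ | Point ID | Point ID | 1, 2 |
| Reserve | Varying | $T,N$ | Point ID | Point ID | 3 |
| Reserve | Varying | $T,N^+$ | Point ID | Not ID | 4 |
| Reserve | Varying | $T,N^+,L$ | Point ID | **Point ID** | 4, 5 |
| Entry cost | Fixed | $T,N$ | Not ID | Point ID | 6 |
| Entry cost | Fixed | $T,N,c$ | Point ID | Point ID | 6, 7 |
| Entry cost | Varying | $T,N$ | **At most two** | Point ID | 6, 8 |
| Entry cost | Varying | $T,N^+$ | Point ID | Not ID | 9 |
| Entry cost | Varying | $T,N^+,c$ | Point ID | Point ID | 9, 10 |

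*Here $T$ is the price, $N$ and $N^+$ count potential and active bidders, $L$ is the frequency of unsold auctions, and $c$ is the entry cost. The bold entries read "Finite Set ID" in Qi (2025). As there, Theorem 5 assumes $N\ge1$ and Theorem 10 assumes that $N$ has support $\{2,\dots,\bar N\}$.*

Section 2 discusses earlier work and Section 3 sets up the model. Sections 4 and 5 state the results for reserve prices and entry costs, and Section 6 concludes. The proofs are in the appendix.

## 2 Related Literature

The closest work is Qi (2025), to whom the classification is due. I use none of that paper's results as inputs, but several steps follow it. These are the use of the price atom in Theorems 1 and 6, the variation of the threshold in their negative parts, and the short arguments for Theorems 2, 7 and 10. My counterexample for Theorems 4 and 9 merges Qi's two examples.

The remaining ingredients come from three lines of work. The first concerns equilibrium and its inversion. The equilibrium is that of Riley and Samuelson (1981) and Samuelson (1985). Recovering values from the first-order condition is due to Guerre, Perrigne and Vuong (2000), and recovering them from one order statistic to Athey and Haile (2002). Xu (2013) recovers the entry cost in Samuelson's model when both bidder counts are observed.

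The second concerns unknown competition. Shneyerov and Wong (2011) prove identification in first-price auctions with a reserve price from winning bids and the number of active bidders. The positive part of Theorem 4 is in substance theirs, and to my knowledge so is the idea of isolating the largest auctions through the upper tail of bids. Guerre and Luo (2026) link different numbers of bidders through the common highest value. Equation (5) below is a truncated version of their endpoint formula, and it also appears in Qi's proof of Theorem 8.

The third concerns binomial thinning, whose description by generating functions is classical. Kella and Löpker (2022) study when a bounded count can be a thinning of another, using closely related polynomials. The polynomial in Qi's proof of Theorem 5 is a transformed generating function. What I add is that its sign selects one root.

## 3 Model and Information Structures

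### 3.1 Motivating Example

Suppose there are one or two potential bidders with equal probability, and each is excluded with probability $1/2$. The number of entrants is then $0$, $1$ or $2$ with probabilities $3/8$, $1/2$ and $1/8$. Its generating function is $(s+1)(s+3)/8$.

If every auction has at least one potential bidder, an exclusion probability $\alpha$ produces a zero at $s=-\alpha/(1-\alpha)$. The two zeros therefore suggest $\alpha=1/2$ or $\alpha=3/4$. The second candidate fails, because it allows two entrants with probability at most $1/16$. Theorem 5 shows that the largest real zero is always the right one.

### 3.2 Observables and Information Structures

There are $N$ risk-neutral potential bidders, each of whom knows $N$ and his own value. Values are i.i.d. and independent of $N$. Their distribution $F$ has a continuous, strictly positive density on its support $[\underline v,\bar v]$, where $0\le\underline v<\bar v<\infty$.

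The public reserve price $R$ and the cost $c$ of submitting a bid are the same in all auctions. Bidders play the symmetric equilibrium in which those above a threshold enter and bids increase strictly with values. Second-price bids are truthful. One of the following assumptions holds.

**Assumption R.** *$c=0$ and $\underline v<R<\bar v$.*

**Assumption E.** *$0<c<\bar v-R$.*

Let $N^{\rm act}$ be the number of entrants. Let $T$ and $N^+$ be the price and the number of entrants conditional on a sale. Identification refers to population distributions, so counting unsold auctions means knowing $\mathbb P(N^{\rm act}=0)$.

When $N$ is observed, the data are the distributions of $T$ given $N$. When it is unobserved, $N$ has finite support with maximum $\bar N\ge2$. These conventions are implicit in Qi's proofs, and if $\bar N=1$ every price equals $R$. Note that $\bar N$ is the largest value of $N^+$, and that $N^+=\bar N$ implies $N=\bar N$.

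### 3.3 Screening and Quantile Representation

Let $V=F^{-1}$, so that $V$ is $C^1$ with $V'>0$ on $[0,1]$. A bidder with value $V(\alpha)$ has type $\alpha$, and types are uniform. A bidder without potential rivals enters if his value exceeds $R+c$, and pays $R$. The three lemmas below concern $N=n\ge2$ and hold under either assumption.

**Lemma 1.** *In both formats the entry threshold $\alpha_n$ is the unique solution in $(0,1)$ of*
$$[V(\alpha_n)-R]\,\alpha_n^{n-1}=c,\tag{1}$$
*and it is nondecreasing in $n$. The first-price bid $b_n$ is the unique solution on $[\alpha_n,1]$ of*
$$V(\alpha)=b_n(\alpha)+\frac{\alpha\, b_n'(\alpha)}{n-1},\qquad b_n(\alpha_n)=R.\tag{2}$$
*It is $C^2$, with $b_n'>0$ except that $b_n'(\alpha_n)=0$ when $c=0$. The top bids $t_n=b_n(1)$ satisfy $R<t_2<t_3<\cdots$.*

The next lemma reduces every positive result to finding one number.

**Lemma 2.** *Suppose the price distribution is known for auctions with $N=n$ and $N^{\rm act}\ge j$, for some $j\in\{1,\dots,n\}$. In both formats, $\alpha_n$ then determines $c$ and $V$ on $[\alpha_n,1]$.*

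For first-price auctions this recovery is explicit. Let $T_n$ be the quantile function of $T$ given $N=n$, and define
$$W_{n,z}(u)=T_n(u)+\frac n{n-1}(z+u)\,T_n'(u),\qquad A_n=\frac n{n-1}T_n'(1).$$

**Lemma 3.** *Consider first-price auctions.*

*(i) $T_n$ is $C^2$ on $[0,1]$, $A_n>0$, and $T_n'(0)$ is zero under R and positive under E. With $z=\alpha_n^n/(1-\alpha_n^n)$, the odds against a sale,*
$$V(\alpha)=W_{n,z}\big((1+z)\alpha^n-z\big)\quad\text{for }\alpha\in[\alpha_n,1],\tag{3}$$
$$c=\frac n{n-1}\,T_n'(0)\,\frac{\alpha_n^{2n-1}}{1-\alpha_n^n},\tag{4}$$
$$\bar v-t_n=\frac{A_n}{1-\alpha_n^n}.\tag{5}$$

*(ii) Call $z>0$ admissible if $W_{n,z}(0)>0$ and $W_{n,z}'>0$ on $[0,1]$. For every admissible $z$, the threshold with odds $z$, the values (3) and the cost (4) belong to a model that generates $T_n$. That model satisfies the same assumption, R or E, as the true one.*

## 4 Identification with Binding Reserve Prices

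Assumption R holds in this section. The threshold is $\alpha^*=F(R)$ for every $N$. The parameter of interest is $\alpha^*$ together with $V$ on $[\alpha^*,1]$.

### 4.1 Fixed Number of Potential Bidders

**Theorem 1.** *Let $N=n\ge2$ be fixed and known. Prices point identify the parameter in second-price auctions. In first-price auctions, a continuum of parameters is observationally equivalent to the true one.*

Second-price data have an atom at $R$, whose mass reveals the threshold. First-price data need a substitute for it.

**Theorem 2.** *Let $N=n\ge2$ be fixed and known. If unsold auctions are counted, the parameter is point identified in first-price auctions.*

### 4.2 Varying Number of Potential Bidders

**Theorem 3.** *If $N$ is observed and takes at least two values above one, the parameter is point identified in both formats.*

In the first-price case, the proof uses only the endpoint and the endpoint slope of two price quantile functions.

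**Theorem 4.** *Suppose $N^+$ is observed and $N$ is not. The parameter is point identified in first-price auctions. In second-price auctions, some data are generated by a continuum of parameters.*

The formats differ because only first-price bids respond to $N$, so that very high prices single out the largest auctions. Counting unsold auctions removes the difference.

**Theorem 5.** *Suppose $N\ge1$ is unobserved, $N^+$ is observed, and unsold auctions are counted. The parameter is point identified in second-price auctions. Specifically, $\alpha^*=s_0/(s_0-1)$, where $s_0$ is the largest real zero of $\psi(s)=\mathbb E\big[s^{N^{\rm act}}\big]$.*

Qi's finite identified set therefore has exactly one element.

### 4.3 Summary

Under a reserve price, every information structure in Table 1 gives either point identification or the possibility of a continuum. No intermediate case remains.

## 5 Identification with Entry Costs

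Assumption E holds in this section, so the threshold depends on $N$. The parameter consists of $c$, a threshold $\alpha_n$, and $V$ on $[\alpha_n,1]$. When $N$ is observed, $n$ is its smallest value above one. Otherwise $n=\bar N$.

### 5.1 Fixed Number of Potential Bidders

**Theorem 6.** *Theorem 1 remains true under Assumption E.*

The two theorems have the same proof. The next result has no counterpart under a reserve price, because both sides of (4) vanish there.

**Theorem 7.** *Let $N=n\ge2$ be fixed and known. If $c$ is observed, the parameter is point identified in first-price auctions.*

### 5.2 Varying Number of Potential Bidders

**Theorem 8.** *If $N$ is observed and takes at least two values above one, the identified set in first-price auctions has at most two elements.*

The appendix describes the set exactly. The bound holds because the model implies the same $\bar v$ and the same $V'(1)$ at every level of competition.

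**Theorem 9.** *Theorem 4 remains true under Assumption E.*

The proof of Theorem 4 uses only the threshold of the largest auctions, so it covers this case too.

**Theorem 10.** *Suppose $N$ is unobserved with support $\{2,\dots,\bar N\}$, and $N^+$ and $c$ are observed. In second-price auctions, the parameter and the distribution of $N$ are point identified.*

### 5.3 Summary

Allowing the threshold to depend on $N$ costs no extra work in Theorems 6 and 9. It matters when two values of $N$ are compared, where a quadratic replaces a monotone equation.

## 6 Conclusion

The classification follows from one inversion lemma and a few elementary identities for the participation threshold. The same identities give a single point in Theorem 5 and at most two points in Theorem 8. I have not determined whether two points can actually occur in Theorem 8.

## Appendix

### Proof of Lemma 1

Under R, the only solution of (1) in $(0,1)$ is $F(R)$. Under E, the left side of (1) is zero at $0$ and exceeds $c$ at $1$. Wherever it is positive on $(0,1)$, it increases strictly in the type and decreases in $n$. So $\alpha_n$ is unique and nondecreasing in $n$.

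The equilibrium threshold is interior, since low types lose by entering and the top type gains by entering alone. The marginal entrant wins only when alone, so he pays $R$, and his indifference is (1). An entrant of type $\alpha$ wins with probability $\alpha^{n-1}$. By the envelope theorem, his payoff before the entry cost is
$$U_n(\alpha)=c+\int_{\alpha_n}^\alpha s^{n-1}\,dV(s).$$
Hence $b_n=V-\alpha^{1-n}U_n$ and $b_n'=(n-1)\alpha^{-n}U_n$. This gives the linear equation (2), the smoothness of $b_n$, and the sign of $b_n'$. Also, $\bar v-t_n=U_n(1)$ decreases strictly in $n$, because the integrand falls and the interval does not grow.

To verify equilibrium, note that bidding as type $\beta\ge\alpha_n$ has expected payment $R\alpha_n^{n-1}+\int_{\alpha_n}^\beta V(s)\,d(s^{n-1})$ in both formats. For the first-price auction, this is (2) integrated. By (1), type $\alpha$ then has net payoff
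$$[V(\alpha)-V(\alpha_n)]\,\alpha_n^{n-1}+\int_{\alpha_n}^\beta[V(\alpha)-V(s)]\,d(s^{n-1}).$$
This is negative if $\alpha<\alpha_n$. Otherwise it is maximal and nonnegative at $\beta=\alpha$. Bids outside the equilibrium range do no better than the nearest bid inside it. ∎

### Proof of Lemma 2

A first-price transaction price is $b_n(X)$, where $X$ is the highest type. In a second-price auction, discard the prices equal to $R$, which almost surely are the sales with one entrant. The remaining price is $V(X)$, where $X$ is the second-highest type.

In both cases, the conditional distribution function $H$ of $X$ depends only on the format and on $(n,j,\alpha_n)$. It is continuous and strictly increasing on $[\alpha_n,1]$. So $b_n(\alpha)$, respectively $V(\alpha)$, is the $H(\alpha)$-quantile of the price. In the first case (2) gives $V$, and in both cases (1) gives $c$. ∎

### Proof of Lemma 3

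(i) Given a sale, the highest type is below $\alpha$ with probability
$$u=\frac{\alpha^n-\alpha_n^n}{1-\alpha_n^n}=(1+z)\alpha^n-z.$$
Thus $b_n(\alpha)=T_n(u)$. The change of variable is smooth with $\alpha\,du/d\alpha=n(z+u)>0$, so Lemma 1 gives the stated properties of $T_n$, and (2) becomes (3). Setting $\alpha=\alpha_n$ in (3) and using (1) gives (4). Setting $\alpha=1$ gives (5).

(ii) Let $\tilde\alpha^n=z/(1+z)$, and define $\tilde V$ on $[\tilde\alpha,1]$ by (3). By admissibility, $\tilde V$ extends to a nonnegative $C^1$ function on $[0,1]$ with positive derivative. Define $\tilde c$ by (4) at $\tilde\alpha$, so that (1) holds.

Under R, $\tilde c=0$ and $\tilde V(\tilde\alpha)=R$, so R holds again. Under E, $\tilde c>0$, and (1) gives $\tilde c<\tilde V(1)-R$, so E holds again. The function $\alpha\mapsto T_n((1+z)\alpha^n-z)$ solves (2) for $\tilde V$. By Lemma 1 it is the equilibrium bid, so the price quantile function is $T_n$. ∎

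### Proof of Theorems 1 and 6

In second-price auctions,
$$\mathbb P(T=R)=\frac{n(1-\alpha_n)\alpha_n^{n-1}}{1-\alpha_n^n}=\frac{n}{1+\alpha_n^{-1}+\dots+\alpha_n^{-(n-1)}}.$$
This increases strictly in $\alpha_n$, so $\alpha_n$ is identified and Lemma 2 applies.

In first-price auctions, the true $z$ is admissible by (3), since $V(\alpha_n)>0$ and $V'>0$. Both $W_{n,z}(u)$ and $W_{n,z}'(u)$ are jointly continuous in $(z,u)$, and $[0,1]$ is compact. So every nearby $z$ is admissible, and by Lemma 3(ii) it generates the same prices. Distinct $z$ give distinct thresholds and, by (5), distinct $\bar v$. Under E they also give distinct costs, by (4). ∎

### Proof of Theorems 2 and 7

In Theorem 2, the probability of no sale is $(\alpha^*)^n$. In Theorem 7, $T_n'(0)>0$, so the right side of (4) increases strictly in $\alpha_n$. In each case the threshold is identified and Lemma 2 applies. ∎

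### Proof of Theorem 3

Theorem 1 covers second-price auctions. For first-price auctions, take observed values $2\le m<n$. Eliminating $\bar v$ from the two instances of (5) shows that $\alpha^*$ solves
$$(t_n-t_m)(1-\alpha^m)+A_n\,\frac{1-\alpha^m}{1-\alpha^n}=A_m.$$
The first term decreases strictly on $(0,1)$, because $t_n>t_m$. The second decreases because $A_n>0$ and
$$\frac{1-\alpha^n}{1-\alpha^m}=1+\frac{1+\alpha+\dots+\alpha^{n-m-1}}{\alpha^{-1}+\dots+\alpha^{-m}}$$
increases. The solution is therefore unique, and Lemma 2 applies. ∎

### Proof of Theorems 4 and 9

*First-price auctions.* Let $n=\bar N$. By Lemma 1, $t_n$ is the upper endpoint of $T$. For $\beta$ near $1$, the bid $b_n(\beta)$ exceeds every price possible with $N<n$. The price then exceeds $b_n(\beta)$ exactly when $N=n$ and some type exceeds $\beta$. Therefore
$$\lim_{t\uparrow t_n}\mathbb P(N^+=n\mid T>t)=\lim_{\beta\uparrow1}\frac{(1-\alpha_n)^n-(\beta-\alpha_n)^n}{1-\beta^n}=(1-\alpha_n)^{n-1}.$$
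This identifies $\alpha_n$. Since $N^+=n$ implies $N=n$, Lemma 2 applies with $j=n$.

*Second-price auctions.* For $\ell\in(1,2)$, let values be uniform on $[\ell,3]$ and put $a=(2-\ell)/(3-\ell)\in(0,1/2)$. Let $N$ equal $1$ or $2$, with probabilities $\pi_1$ and $\pi_2$. Under R take $R=2$, and under E take $R=0$ and $c=2a$. In both cases (1) gives $\alpha_2=a$ and $V(\alpha_2)=2$.

Given $N^+=1$, the price is $R$. Given $N^+=2$, it is the smaller of two independent uniform draws on $[2,3]$. Neither distribution depends on $\ell$. If $e>0$ is the entry probability when $N=1$, then
$$\frac{\mathbb P(N^+=1)}{\mathbb P(N^+=2)}=\frac{2a}{1-a}+\frac{\pi_1}{\pi_2}\cdot\frac{e}{(1-a)^2}.$$
The first term is less than $2$, so some $\pi_1/\pi_2>0$ makes this ratio equal to $2$. All $\ell$ then generate the same distribution of $(T,N^+)$. Yet they differ in the threshold, in $V(\alpha)$ for every $\alpha<1$, and under E in the cost. ∎

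### Proof of Theorem 5

The data determine the polynomial $\psi$. Given $N$, the number of entrants is binomial, so
$$\psi(s)=\mathbb E\Big[\big(\alpha^*+(1-\alpha^*)s\big)^N\Big].$$
Since $N\ge1$, this vanishes at $s=-\alpha^*/(1-\alpha^*)$ and is positive for every larger $s$. Hence $s_0=-\alpha^*/(1-\alpha^*)$, which identifies $\alpha^*$. Lemma 2 applies with $j=n=\bar N$. ∎

### Proof of Theorem 8

For an observed $n\ge2$, differentiate (3) at $\alpha=1$:
$$V'(1)=n(1+z)\left[\frac{2n-1}{n-1}T_n'(1)+\frac{n(1+z)}{n-1}T_n''(1)\right].$$
By (5), $n(1+z)=(n-1)(\bar v-t_n)/T_n'(1)$. Hence $V'(1)=Q_n(\bar v)$, where
$$Q_n(y)=(2n-1)(y-t_n)+\frac{(n-1)\,T_n''(1)}{T_n'(1)^2}\,(y-t_n)^2$$
is known from the data.

Let $m<n$ be the two smallest observed values above one. Shifting the variable does not change a discriminant, so $Q_n$ has discriminant $(2n-1)^2$, even if its quadratic coefficient is zero. Consequently $Q_m\ne Q_n$, and $\bar v$ is one of at most two real roots of $Q_m-Q_n$. Each root determines the thresholds by (5), and then the whole parameter by Lemma 2. This proves the bound.

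To describe the set exactly, take a root $y$ and put $z_k=(y-t_k)/A_k-1$ for each observed $k\ge2$. The root belongs to the identified set if and only if:

- every $z_k$ is admissible;
- the costs (4) coincide;
- the functions (3) agree on their common domains.

Necessity follows from Lemma 3(i). Conversely, under these conditions (1) makes the threshold for $m$ the lowest. The model that Lemma 3(ii) builds for $m$ then generates every $T_k$. ∎

### Proof of Theorem 10

Let $2\le n\le\bar N$. Given $N^+=n$, we have $N\ge n$, and $N=n$ has positive probability. Thresholds are nondecreasing in $N$, so the lower endpoint of the price given $N^+=n$ is $V(\alpha_n)$. With $c$ known, (1) gives every $\alpha_n$. Lemma 2 with $j=n=\bar N$ then gives $V$ on $[\alpha_{\bar N},1]$.

Put $w_n=\mathbb P(N=n)/\mathbb P(N^{\rm act}\ge1)$. Then
$$\mathbb P(N^+=j)=\sum_{n=j}^{\bar N}w_n\binom nj(1-\alpha_n)^j\alpha_n^{n-j},\qquad j=2,\dots,\bar N.$$
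This system is triangular with positive diagonal, so it determines the $w_n$. Normalizing them to sum to one gives the distribution of $N$. ∎
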